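# Learning Many Correlated Index Vectors with Gradient Flow: Sharp Time Complexity and a Dynamical Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spherical gradient flow on the correlation loss for a target $\sum_{j=1}^k\sigma^*(v_j^Tx)$ with Gaussian inputs in $\mathbb R^d$ and information exponent $p\ge3$. Şimşek, Bendjeddou and Hsu showed that the search phase lasts $\Theta(d^{p/2-1})$ if $k$ and the Gram matrix $A$ are fixed and all initial dot products are positive. We determine the dependence on $k$ and $A$, and we remove the condition on the initialization.

In their setting, an explicit norm of the initial dot products gives the search time up to constants that do not depend on $d$, $k$ or $A$. For odd $p$, the same norm governs uniform initialization. For even $p$, the time from uniform initialization is instead $d^{p/2-1}/\lambda_{\max}(A)$, up to logarithmic factors that cannot be removed. The upper bound in this last statement holds for every $k$ for a single Hermite polynomial, and for $k\lesssim d^{3/4}$ in general.

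For equiangular index vectors and a single Hermite polynomial, we also find the asymptotically exact dot product $\beta_f$ above which a random neuron converges to their average. It exceeds the known saddle-to-minimum threshold by a factor of order $(\log k)^{p/2-1}$ for odd $p$ and $(\log k)^{p/2}$ for even $p$.

## 1 Introduction

Consider a network $\sum_i\sigma(w_i^Tx)$ trained to match $f^*(x)=\sum_{j=1}^k\sigma^*(v_j^Tx)$, where $x\sim\mathcal N(0,I_d)$ and all $w_i,v_j$ are unit vectors. Under the population correlation loss the neurons do not interact, and each one follows

$$\dot w=(I-ww^T)\nabla F(w),\qquad F(w)=\sum_{j=1}^k g(v_j^Tw),\qquad g(a)=\sum_{n\ge1}c_na^n. \tag{1}$$

Here $c_n$ is the product of the $n$-th Hermite coefficients of the square-integrable functions $\sigma$ and $\sigma^*$. We ask how long a neuron needs to find the span of the index vectors, and where it ends.

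For one index vector, the time scale $d^{p/2-1}$ comes from the analysis of Ben Arous, Gheissari and Jagannath (2021). Şimşek, Bendjeddou and Hsu (2025, Theorem 2.1) extended it to linearly independent vectors with nonnegative dot products. Their proof leaves a factor of at least $k^{p/2-1}(\lambda_{\max}/\lambda_{\min})^{p/2}$ between the upper and lower bounds. It also requires $v_j^Tw(0)>0$ for every $j$, which has probability $2^{-k}$ for an orthonormal frame. They leave open both growing $k$ in general position and negative initial dot products. For equiangular frames, they prove that the average of the index vectors turns into a local minimum at $\beta_c=(p-2)/(k+p-2)$, and they suggest that the dynamics has a second threshold $\beta_f$.

The other results on search times that we know of concern orthogonal or nearly orthogonal vectors. Ben Arous, Gerbelot and Piccolo (2024) treat orthogonal spikes in tensor PCA. Oko et al. (2024) allow growing $k$ under a near-orthogonality condition. Ren et al. (2025) obtain sharp transition times for orthonormal teachers with even activations, and Zhou et al. (2026) study orthogonal teachers beyond small initialization. Unlike ours, several of these analyses include sampling noise or the squared loss. For correlated vectors, Li et al. (2026) show that the average of an acute equiangular frame minimizes the ReLU correlation loss, where $p=1$.

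Our contributions are the following.

- We determine the search time up to constants that are uniform in $d$, $k$ and $A$ (Section 2.1).
- We treat uniform initialization, where the parity of $p$ decides which feature of $A$ matters (Section 2.2).
- We determine $\beta_f$ with its leading constant, and the search time on both sides of it (Section 3).

### 1.1 Notation

Let $V=[v_1,\dots,v_k]$, $A=V^TV$, $\lambda=\lambda_{\max}(A)$ and $r=\operatorname{rank}A$. The vectors may be linearly dependent, and $k$ may exceed $d$. Let $P$ be the orthogonal projection onto their span, and put $u=V^Tw$ and $q=p-1$.

Powers, absolute values, positive parts $z^+$ and inequalities of vectors are entrywise. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $G$ is a standard normal variable.

### 1.2 Low Dimensional ODE

**Assumption 1.1.** For some $p\ge3$, we have $c_n=0$ for $n<p$ and $c_p>0$.

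This is assumed throughout. The higher coefficients may have either sign. We rescale time so that $pc_p=1$, and call the model *pure* if $g(a)=a^p/p$. This is the case when $\sigma^*$ is the $p$-th Hermite polynomial.

**Assumption 1.2.** All entries of $A$ are nonnegative.

This is a standing assumption of Şimşek et al. We say when we use it.

Fix $0<\varepsilon\le\varepsilon_0(g)$, with $\varepsilon_0$ as in Appendix A. The *search time* is

$$T=\inf\{t:\|Pw(t)\|\ge\varepsilon\}.$$

Şimşek et al. track $\|Pw\|$ in their proof and state their theorem for $\|V^Tw\|$. The two are comparable in their regime, where the spectrum of $A$ is bounded above and below.

**Lemma 1.3.** Let $w(0)=W_0/\|W_0\|$. After a change of time from $t$ to $s$, we have $w=W/\|W\|$, where $W(0)=W_0$, $U=V^TW$, $\rho=1/\|W\|$, and

$$\frac{dW}{ds}=Vf_\rho(U),\qquad \frac{dU}{ds}=Af_\rho(U),\qquad f_\rho(a)=\rho^{-q}g'(\rho a). \tag{2}$$

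In the pure model, $f_\rho(a)=a^q$. The search phase then corresponds to the blow-up of $U'=AU^q$.

## 2 Time Complexity

### 2.1 Fixed Initialization

Under Assumption 1.2, define for $\psi\ge0$ and $z\in\mathbb R^k$

$$\mathcal E(\psi)=\sum_{j:\psi_j>0}\psi_j\Big(\frac{\psi_j}{(A\psi)_j}\Big)^{\frac1{q-1}},\qquad \|z\|_A=\sup_{\psi\ge0,\ \mathcal E(\psi)=1}\Big(\sum_j(A\psi)_j|z_j|^q\Big)^{1/q}.$$

This is a norm, and it equals $\|z\|_\infty$ when $A=I$. If $R$ is the largest row sum of $A$, then

$$\|z\|_\infty\le\|z\|_A\le\|\mathbf 1\|_A\|z\|_\infty,\qquad \max\big\{\lambda,\,R^{\frac{p-2}{p-1}}\big\}\le\|\mathbf 1\|_A^{p-2}\le R. \tag{3}$$

**Theorem 2.1 (Time complexity).** Suppose that Assumption 1.2 holds and $\|Pw(0)\|\le\varepsilon/2$. Put $u_0=V^Tw(0)$. There are $c,C>0$, depending only on $p$, such that

$$T\ge c\,\|u_0\|_A^{-(p-2)}.$$

If $p$ is odd or $u_0\ge0$, then also

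$$T\le C\,\|u_0^+\|_A^{-(p-2)}.$$

In particular, $T\asymp\|u_0\|_A^{-(p-2)}$ whenever $u_0\ge0$, uniformly in $d$, $k$ and $A$.

*Proof sketch.* Pairing (2) with a test vector $\psi$ gives a scalar inequality that forces blow-up, as in Kaplan (1963). Conversely, if no test vector forces early blow-up, the minimax theorem produces a vector that dominates the trajectory. This step is a finite-dimensional form of the duality of Baras and Pierre (1985). The full proof is in Appendix B.1.

By (3), fixing $k$ recovers Theorem 2.1 of Şimşek et al. for $p\ge3$. For odd $p$, one positive dot product of order $d^{-1/2}$ already gives $T=O(d^{p/2-1})$, as they expected.

### 2.2 Random Initialization

**Theorem 2.2 (Uniform initialization).** Fix $\delta\in(0,1/2)$. There are $c,C>0$, depending only on $g,\varepsilon,\delta$, such that the following hold whenever $r\le cd$ and $w(0)$ is uniform on the sphere.

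(i) Let $p$ be odd and let Assumption 1.2 hold. Put $\mu=\mathbb E\|z\|_A$ for $z\sim\mathcal N(0,A)$. Then

$$c\,\frac{d^{p/2-1}}{\mu^{p-2}}\le T\le C\,\frac{d^{p/2-1}}{\mu^{p-2}}.$$

The lower bound holds with probability at least $1-\delta$, and both hold with probability at least $1/2-\delta$.

(ii) Let $p$ be even and let the index vectors be arbitrary. With probability at least $1-\delta$,

$$c\,\frac{d^{p/2-1}}{\lambda(\log 2k)^{p/2-1}}\le T\le C\,\frac{k\,d^{p/2-1}}{\|A\|_F^2}\le Cd^{p/2-1}.$$

(iii) Let $p$ be even and let Assumption 1.2 hold. Suppose that the model is pure or that $k\le c\,d^{3p/(3p+4)}$. With probability at least $1-\delta$,

$$T\le C\,\frac{d^{p/2-1}\log(2k/\lambda)}{\lambda}.$$

*Proof sketch.* Part (i) follows from Theorem 2.1 and a small-ball estimate. For even $p$, a truncated flow is an odd Lipschitz function of the initialization, so Gaussian concentration keeps all dot products small. The upper bound in (ii) uses the convexity of $g$ near zero. For (iii), we show that two trajectories displaced along the Perron vector of $A$ separate at a rate of order $\lambda$. The initial points that search for too long therefore form a thin set. The full proof is in Appendices B.2–B.4.

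**Remark 2.3 (Optimality).** The probability $1/2$ in (i) cannot be raised: for $k=1$ and $u_0<0$ the search never ends. For even $p$ and $\lambda\asymp k^\gamma$ with $0<\gamma<1$, Theorem 3.1 shows that both logarithms are needed. Orthonormal vectors, each repeated $\lambda$ times, attain the lower bound in (ii). An equiangular frame attains the bound in (iii).

**Remark 2.4 (Parity).** By Jensen's inequality and (3), the ratio $\mu/\|\mathbf 1\|_A$ lies between $\sqrt{2/\pi}$ and $\sqrt{2\log2k}$. If all row sums of $A$ agree, both parities thus give $d^{p/2-1}/\lambda$ up to logarithms.

In general they differ polynomially. Take $v_2,\dots,v_k$ orthonormal and $v_1^Tv_j=(2k-2)^{-1/2}$ for $j\ge2$. The spectrum of $A$ lies in $[1/4,2]$, so $T\gtrsim(d/\log k)^{p/2-1}$ for even $p$. But $R\asymp\sqrt k$, so for odd $p$ part (i) gives $T\lesssim d^{p/2-1}k^{-(p-2)/(2p-2)}$.

## 3 Nearest-to-Average Transition

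We now take the pure model and $v_i^Tv_j=\beta$ for $i\ne j$. Let $\bar w$ be the normalized average of the index vectors. Put $\Psi(a)=\mathbb E(G+a)^{p-1}$, and define

$$J=\int_0^\infty\frac{da}{\Psi(a)},\qquad \beta_f=(p-2)\,J\,\frac{(2\log k)^{p/2-1}}{k}\qquad(p\text{ odd}),$$

$$J=\frac{\log(1/\beta)}{2(p-1)!!},\qquad \beta_f=\frac{p-2}{4(p-1)!!}\,\frac{(2\log k)^{p/2}}{k}\qquad(p\text{ even}).$$

For example, $\beta_f=\frac\pi2\sqrt{2\log k}/k$ for $p=3$, and $\beta_f=\frac23(\log k)^2/k$ for $p=4$. Let $v_\star$ be the point nearest to $w(0)$ in $\{v_j\}$ for odd $p$, and in $\{\pm v_j\}$ for even $p$.

**Theorem 3.1 (Dynamical threshold).** Fix $\eta\in(0,1)$. Let $k\to\infty$, $d\ge k$ and $\beta=\beta_k\in[0,1/2]$, and let $w(0)$ be uniform. The following hold with probability tending to one.

(a) If $\beta\le(1-\eta)\beta_f$, then $\limsup_{t\to\infty}\|w(t)-v_\star\|\le26\sqrt k\,\beta=o(1)$. If also $k=o(d)$, then

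$$T=\frac{1+o(1)}{p-2}\Big(\frac d{2\log k}\Big)^{p/2-1}.$$

(b) If $\beta\ge(1+\eta)\beta_f$, then $w(t)$ converges to $\bar w$ for odd $p$, and to one of $\pm\bar w$ for even $p$. If also $k=o(d)$ and $\beta\to0$, then

$$T=(1+o(1))\,\frac{J\,d^{p/2-1}}{k\beta}.$$

*Proof sketch.* The largest dot product competes with a shift common to all coordinates, and the first to blow up decides the limit. After rescaling, the former starts near $\sqrt{2\log k}$, and the latter approximately solves $m'=k\beta\,\Psi(m)$. For odd $p$ we have $\Psi(0)>0$. For even $p$ we have $\Psi(0)=0$, so the shift must grow from size $\sqrt\beta$, which costs one more logarithm. The full proof is in Appendix C.

For $\beta_c<\beta\le(1-\eta)\beta_f$, the average is thus a local minimum that a random neuron avoids with probability tending to one. For $(1+\eta)\beta_f\le\beta\ll k^{-2/p}$, the neuron ends there although $F(\bar w)\to0$ and $F(v_j)\ge1/p$.

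The coupon-collector argument of Şimşek et al. now extends from $\beta=0$ up to the threshold.

**Corollary 3.2 (Mild overparameterization).** In case (a), take $n\ge(1+\eta)k\log k$ independent neurons. With probability tending to one, every index vector is eventually within $o(1)$ of some neuron, up to sign when $p$ is even.

*Proof.* By symmetry, a neuron finds a given index vector with probability $(1-o(1))/k$. Some vector is missed with probability at most $k\exp(-(1-o(1))n/k)$, which tends to zero. ∎

## 4 Discussion

**Limitations.**

- We treat the population correlation loss with $p\ge3$. Sampling noise, the squared loss and $p=2$ are not covered.
- Only Theorem 2.2(ii) allows negative dot products between index vectors.
- We do not know whether the restriction on $k$ in Theorem 2.2(iii) is needed.
- Theorem 3.1 concerns the pure model as $k\to\infty$, and does not describe the window $\beta\sim\beta_f$.

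## A Reparameterization of the Flow

*Proof of Lemma 1.3.* Put $\alpha=w^T\nabla F(w)$ and $W(t)=\|W_0\|\exp(\int_0^t\alpha)\,w(t)$. Then $\dot W=\|W\|\,Vg'(u)$. Setting $ds=\rho^{q-1}dt$ gives (2). ∎

A dot denotes $d/dt$. In Appendices A and B, a prime on a trajectory denotes $d/ds$.

**Choice of $\varepsilon_0$.** Since $\sum|c_n|<\infty$, we can write $g'(a)=a^q\kappa(a)$ with $\kappa$ analytic on $(-1,1)$ and $\kappa(0)=1$. Thus $f_\rho(a)=a^q\kappa(\rho a)$. Let $C_0=\max_{|a|\le1/2}|\kappa'(a)|$, which is zero in the pure model. Take $\varepsilon_0\le1/4$ with $C_0\varepsilon_0\le1/8$. For $|\rho a|\le2\varepsilon$ we then have

$$|f_\rho(a)-a^q|\le C_0\rho|a|^{q+1}\le\tfrac12|a|^q,\quad |\partial_af_\rho-qa^{q-1}|\le\tfrac q2|a|^{q-1},\quad |\partial_\rho f_\rho|\le C_0|a|^{q+1}. \tag{4}$$

For even $p$, the ratio $g'^2/(gg'')$ tends to $p/(p-1)\le4/3$ at zero. In that case we decrease $\varepsilon_0$ so that, for $|a|\le\varepsilon_0$,

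$$\frac{a^p}{2p}\le g(a)\le\frac{2a^p}p,\qquad g''(a)\ge0,\qquad g'(a)^2\le\tfrac32g(a)g''(a). \tag{5}$$

**The two clocks.** Let $S_\varepsilon$ be the search time in the clock $s$. The component $(I-P)W$ is constant, so

$$\|W(t_1)\|^2\le\tfrac43\|W(t_2)\|^2\ \text{ for }t_1,t_2<T,\qquad\text{hence}\qquad T\asymp\|W_0\|^{p-2}S_\varepsilon, \tag{6}$$

with constants depending only on $p$. Before $S_\varepsilon$ we have $|\rho U_j|\le\varepsilon$. So (4) applies, and

$$\big(\|PW\|^2\big)'=2U^Tf_\rho(U)\le4\|U\|_p^p. \tag{7}$$

**A criterion for lower bounds.** Suppose that $\|Pw(0)\|\le\varepsilon/2$. Then

$$\|PW\|^2\le e\|PW_0\|^2\ \text{ on }[0,\min(S,S_\varepsilon))\quad\Longrightarrow\quad S_\varepsilon>S. \tag{8}$$

Indeed, $\|W\|^2\ge\frac{15}{16}\|W_0\|^2$, so $\|Pw\|^2\le\frac{4e}{15}\varepsilon^2<\varepsilon^2$ on this interval.

## B Time Complexity

### B.1 Proof of Theorem 2.1

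Write $\pi=A\psi$, and note that $\pi\ge\psi$. Hölder's inequality gives

$$\sum_j\psi_j|z_j|\le\mathcal E(\psi)^{\frac{q-1}q}\Big(\sum_j\pi_j|z_j|^q\Big)^{1/q}. \tag{9}$$

If $\mathcal E(\psi)=1$, then $\sum\pi_j\le R\sum\psi_j\le R(\sum\pi_j)^{1/q}$. This proves $\|\mathbf 1\|_A^{q-1}\le R$. The lower bounds in (3) follow by taking $\psi$ to be a coordinate vector or a nonnegative Perron vector. The remaining bound is immediate. Being a finite supremum of seminorms that dominates $\|\cdot\|_\infty$, $\|\cdot\|_A$ is a norm.

**Lemma B.1.** If $N>\|z\|_A$, there is $Y>0$ with $Y\ge|z|$ and $AY^q\le2^qN^{q-1}Y$.

*Proof.* Choose $\bar z>0$ with $\bar z\ge|z|$ and $\|\bar z\|_A\le N$. Put $\theta=1/(2N^{q-1})$ and

$$\Phi(y,\psi)=\psi^T\big(y-\theta A(\bar z^q+y^q)\big),$$

for $\psi$ in the probability simplex and $y$ in the box $[0,(q\theta)^{-1/(q-1)}]^k$.

Given $\psi$, set $y_j=(\psi_j/(q\theta\pi_j))^{1/(q-1)}$ if $\psi_j>0$, and $y_j=0$ otherwise. This point lies in the box. Since $\pi^T\bar z^q\le N^q\mathcal E(\psi)$,

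$$\Phi(y,\psi)\ge N\mathcal E(\psi)\Big[\big(1-\tfrac1q\big)\big(\tfrac2q\big)^{\frac1{q-1}}-\tfrac12\Big]\ge0.$$

The last step is the inequality $(2-2/q)^{q-1}\ge q/2$, which follows from Bernoulli's inequality.

The function $\Phi$ is continuous, concave in $y$ and linear in $\psi$, on compact convex sets. Hence $\max_y\min_\psi\Phi=\min_\psi\max_y\Phi\ge0$ (Sion, 1958). So some $y\ge0$ satisfies $y\ge\theta A(\bar z^q+y^q)$. For $Y=\bar z+y$ we get $AY^q\le2^{q-1}y/\theta\le2^qN^{q-1}Y$. ∎

Take $W_0=w(0)$. By (6), it suffices to bound $S_\varepsilon$.

**Lower bound.** Apply the lemma to $u_0$, and put $\Lambda=2^qN^{q-1}$. While $|U|\le2Y$, we have $|U'|\le2^{q+1}\Lambda Y$. Hence $|U|\le2Y$ up to $\min(S,S_\varepsilon)$, where $S=2^{-q-2}/\Lambda$.

The nonnegative matrix $A\operatorname{diag}(Y^{q-1})$ maps $Y>0$ to at most $\Lambda Y$, so its spectral radius is at most $\Lambda$. It has the same nonzero eigenvalues as the symmetric matrix $V\operatorname{diag}(Y^{q-1})V^T$. By (7),

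$$\big(\|PW\|^2\big)'\le2^{q+1}\sum_jY_j^{q-1}U_j^2\le2^{q+1}\Lambda\|PW\|^2.$$

Now (8) gives $S_\varepsilon>S$. Let $N$ decrease to $\|u_0\|_A$.

**Upper bound.** If $u_0\ge0$, then $U$ stays nonnegative, because $f_\rho\ge0$ on nonnegative arguments and $A\ge0$ entrywise. In this case, and also when $p$ is odd, (4) gives $U'\ge\frac12A|U|^q$. In particular $U$ is nondecreasing and $|U|\ge u_0^+$.

Take $\psi$ with $\mathcal E(\psi)=1$. Put $m=\psi^TU$ and $n^q=\sum_j\pi_j(u_{0,j}^+)^q$. By (9),

$$m'\ge\tfrac12\sum_j\pi_j|U_j|^q\ge\tfrac12\max(|m|,n)^q.$$

Therefore

$$S_\varepsilon\le\int_{\mathbb R}\frac{2\,dm}{\max(|m|,n)^q}\le8n^{1-q}.$$

Optimizing over $\psi$ finishes the proof. ∎

### B.2 Proof of Theorem 2.2(i)

From now on $W_0\sim\mathcal N(0,I_d)$ and $z=V^TW_0$. It suffices to obtain failure probabilities bounded by an absolute multiple of $\delta$. We use two standard facts about a standard Gaussian vector in any dimension.

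- An $\ell$-Lipschitz function has variance at most $\ell^2$. It exceeds its mean by $\ell h$ with probability at most $e^{-h^2/2}$.
- A nonzero polynomial $Q$ of degree at most $n$ satisfies $\Pr(|Q|\le a\,\mathbb E|Q|)\le C_na^{1/n}$ (Carbery and Wright, 2001).

Since $1\le r\le cd$, the inequalities of Markov and Chebyshev show that, with probability at least $1-\delta$,

$$\tfrac d2\le\|W_0\|^2\le2d,\qquad \|Pw(0)\|\le\tfrac\varepsilon2,\qquad \|PW_0\|^2+\|z\|_p^p+\|z\|_{2p}^{2p}\le Ck. \tag{10}$$

We work on this event.

The lower bound in (i) follows from Theorem 2.1 and Markov's inequality for $\|z\|_A$.

For the upper bound, let $\ell$ be the Lipschitz constant of the seminorm $W\mapsto\|V^TW\|_A$. There is a unit vector $a$ with $\|V^TW\|_A\ge\ell|a^TW|$ for all $W$. Together with the variance bound, this gives for $\eta\le1/2$

$$\Pr(\|z\|_A\le\eta\mu)\le\min\{\eta\mu/\ell,\ 4\ell^2/\mu^2\}\le(4\eta^2)^{1/3}.$$

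By symmetry and the triangle inequality, $\|z^+\|_A\ge\|z\|_A/2$ with probability at least $1/2$. Choose $\eta$ small and apply Theorem 2.1. ∎

### B.3 Proof of Theorem 2.2(ii)

**Lower bound.** Put

$$M=4+4\sqrt{2\log(k/\delta)},\qquad \ell=qM^{q-1}\lambda,\qquad S=\frac1{4\ell}.$$

Let $\chi(a)=\max(-M,\min(a,M))^q$, and let $y$ solve $y'=V\chi(V^Ty)$ with $y(0)=W_0$. This vector field is odd and $\ell$-Lipschitz. For $s\le S$, the variable $v_j^Ty'(s)$ is therefore an odd, $2\ell$-Lipschitz function of $W_0$. It has mean zero and expected absolute value at most $2\ell$. Consequently

$$B_j=|z_j|+\int_0^S|v_j^Ty'|\,ds$$

has mean at most $2$ and is $2$-Lipschitz. With probability at least $1-\delta$, every $B_j$ is at most $M/2$. In that case $\|V^Ty\|_\infty\le M/2$ on $[0,S]$.

While $s<\min(S,S_\varepsilon)$ and $\|U\|_\infty\le M$, we use (4) and $\rho\|U\|\le\varepsilon\sqrt\lambda$ to get

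$$\|V(f_\rho(U)-\chi(U))\|\le C_0\sqrt\lambda\,M^q\rho\|U\|\le C_0\varepsilon\lambda M^q\le M\ell/2.$$

Grönwall's inequality gives $\|W-y\|\le(e^{1/4}-1)M/2$. Thus $\|U\|_\infty$ cannot reach $M$ before $\min(S,S_\varepsilon)$. By (7), $(\|PW\|^2)'\le4\ell\|PW\|^2$ on this interval. Now (8) and (6) give the lower bound.

The upper bound rests on a concavity argument in the spirit of Levine (1973). Write $F(t)=F(w(t))$.

**Lemma B.2.** If $p$ is even and $u_0\ne0$, then $(t_2-t_1)\dot F(t_1)\le4F(t_1)$ for $t_1<t_2<T$. In particular, $T\le4F(0)/\dot F(0)$, and $F(t)\le16F(0)$ for $t\le T/2$.

*Proof.* We have $F>0$ and $\dot F=\|\dot w\|^2=\sum_jg'(u_j)\dot u_j$. Differentiating $\dot w=\nabla F-\alpha w$ and using $w^T\dot w=0$ gives

$$\ddot F=2\sum_jg''(u_j)\dot u_j^2-2\alpha\dot F.$$

By Cauchy–Schwarz and (5), $\dot F^2\le\frac32F\sum_jg''(u_j)\dot u_j^2$. Hence $\ddot F+2\alpha\dot F\ge\frac43\dot F^2/F$. This says that $\|W\|^2\dot FF^{-4/3}$ is nondecreasing. By (6),

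$$3F(t_1)^{-1/3}\ge\int_{t_1}^{t_2}\dot FF^{-4/3}\,dt\ge\tfrac34(t_2-t_1)\dot F(t_1)F(t_1)^{-4/3}.$$

The last claim follows by integrating $\dot F/F\le4/(T-t)$. ∎

**Upper bound.** Expand $a^q=\sum_{n\text{ odd}}\gamma_nh_n(a)$ in normalized Hermite polynomials. Here $\gamma_1=q!!\ge1$, so

$$\mathbb E\|Vz^q\|^2=\sum_{n\text{ odd}}\gamma_n^2\sum_{i,j}A_{ij}^{n+1}\ge\|A\|_F^2.$$

By the Carbery–Wright inequality, $\|Vz^q\|\ge c'\|A\|_F$ with probability at least $1-\delta$, where $c'=c'(p,\delta)$.

We have $\lambda\le\|A\|_F$ and $k=\operatorname{tr}A\le\sqrt r\|A\|_F$. So (4) and (10) give

$$\|V(f_\rho(z)-z^q)\|^2\le C\lambda k/d\le C\|A\|_F^2\sqrt r/d.$$

For $r/d$ small, it follows that $\|Vf_\rho(z)\|\ge c'\|A\|_F/2$.

The gradient $\nabla F(w(0))=\rho^qVf_\rho(z)$ lies in the span of the index vectors. Hence $\dot F(0)\ge(1-\varepsilon^2)\rho^{2q}\|Vf_\rho(z)\|^2$. Also $F(0)\le C\rho^pk$. Lemma B.2 gives $T\le Cd^{p/2-1}k/\|A\|_F^2$. Finally, $\|A\|_F^2\ge k$. ∎

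### B.4 Proof of Theorem 2.2(iii)

By (ii), we may assume $\log(2k/\lambda)\le\lambda$. Put

$$S=C_1\log(2k/\lambda)/\lambda\le C_1.$$

The constant $C_1$ is chosen in Step 3, and the constant $c$ of the theorem is chosen after it.

Let $\Omega$ be the set of $W_0$ that satisfy (10), $S_\varepsilon>S$, and $\|U(s)\|_p^p\le Kk$ on $[0,S]$. By Lemma B.2, (5) and (6), we can fix $K$ and $C_2$, independent of $C_1$, so that (10) and $T>C_2d^{p/2-1}S$ imply $W_0\in\Omega$. We will show that $\Pr(\Omega)\le9\delta$.

We need two observations.

First, there is a unit vector $v_0$ in the span with $V^Tv_0\ge k^{-1/2}\mathbf 1$. To see this, let $v=Va$ be the point of least norm in the convex hull of the $v_j$, with $a$ a probability vector. Then $v_j^Tv\ge\|v\|^2\ge\|a\|^2\ge1/k$, and we take $v_0=v/\|v\|$.

Second, let $0<\|a\|\le2$. If a measurable set contains no two points $W_0$ and $W_0+ha$ with $h>h_0$, then its Gaussian measure is at most $h_0$. This follows by integrating along lines parallel to $a$. We call it the *line bound*.

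**Step 1: comparison.** Take $W_0,\tilde W_0\in\Omega$ whose difference lies in the span. Put $\xi=\tilde U-U$, and suppose $\xi(0)\ge\delta k^{-1/2}\mathbf 1$. We claim that, on $[0,S]$,

$$\xi_j'\ge c_1\sum_iA_{ji}|U_i|^{q-1}\xi_i\ge0,\qquad c_1=c_1(p)>0. \tag{11}$$

By continuity, it suffices to prove this while $\xi\ge\frac\delta2k^{-1/2}\mathbf 1$.

Since $q$ is odd, the polynomial $(a^q-b^q)/(a-b)$ is positive away from the origin. By homogeneity it is at least $4c_1|b|^{q-1}$ for some $c_1>0$. The two trajectories have the same component $(I-P)W$, so $\rho/\tilde\rho\in[1/2,2]$, and (4) applies at all intermediate arguments. Thus

$$f_{\tilde\rho}(\tilde U_i)-f_\rho(U_i)\ge|U_i|^{q-1}\big(2c_1\xi_i-C_0|\rho-\tilde\rho|U_i^2\big).$$

In the pure model $C_0=0$, and (11) follows. Otherwise, (7) bounds both $\|PW\|^2$ and $\|P\tilde W\|^2$ by $Ck(1+C_1)$. Hence $|\rho-\tilde\rho|\le Cd^{-3/2}k(1+C_1)$. Also $U_i^2\le(Kk)^{2/p}$. The error term is therefore at most $c_1\xi_i$ once $k^{3/2+2/p}d^{-3/2}$ is small enough. This is the assumed condition on $k$.

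**Step 2: few coordinates are near zero.** Fix $j$ and $s\le S$, and take $a=v_j+v_0$. If $W_0$ and $W_0+ha$ lie in $\Omega$ and $h>2\delta$, then (11) gives $\xi_j(s)\ge h>2\delta$. By the line bound,

$$\Pr\big(\Omega\cap\{|U_j(s)|\le\delta\}\big)\le2\delta.$$

Let $\phi\ge0$ be a unit vector with $A\phi=\lambda\phi$. Define

$$\omega(s)=\sum_{j:|U_j(s)|\le\delta}\phi_j^2,\qquad \Omega_1=\Omega\cap\Big\{\int_0^S\omega\,ds\le S/4\Big\}.$$

Markov's inequality gives $\Pr(\Omega\setminus\Omega_1)\le8\delta$.

**Step 3: separation.** Take $a=V\phi/\sqrt\lambda+v_0$, so that $V^Ta\ge\sqrt\lambda\,\phi+k^{-1/2}\mathbf 1$. Suppose that $W_0$ and $W_0+ha$ lie in $\Omega_1$ with $h>\delta$. We use a logarithmic average with Perron weights, as in Friedland and Karlin (1975). With all sums over the support of $\phi$, put

$$y_j=\xi_j/\phi_j,\qquad Q=\sum_j\phi_j^2\log y_j.$$

Let $I$ be the set of $j$ in this support with $|U_j(s)|>\delta$. By (11) and $y_i/y_j+y_j/y_i\ge2$,

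$$Q'\ge c_1\delta^{q-1}\sum_{i,j\in I}\phi_iA_{ij}\phi_j\frac{y_i}{y_j}\ge c_1\delta^{q-1}\sum_{i,j\in I}\phi_iA_{ij}\phi_j\ge c_1\delta^{q-1}\lambda(1-2\omega).$$

It follows that

$$Q(S)\ge\log(\delta\sqrt\lambda)+c_1\delta^{q-1}\lambda S/2.$$

On the other hand, Jensen's inequality gives $Q(S)\le\log\|\xi(S)\|\le\log(2K^{1/p}\sqrt k)$. Since $\lambda\le k$, these two bounds contradict each other for a large constant $C_1$. The line bound now gives $\Pr(\Omega_1)\le\delta$. ∎

## C Nearest-to-Average Transition

In this appendix, random $o(\cdot)$ and $O(\cdot)$ terms are in probability, uniformly on the time interval considered. Constants may depend on $p$ and $\eta$. We pass to subsequences when we distinguish ranges of $\beta$.

### C.1 The Common Shift

Put $b=k\beta/(1-\beta)$, $X=U/\sqrt{1-\beta}$ and $\tau=(1-\beta)^{p/2}s$. Primes now denote $d/d\tau$, and $\langle\cdot\rangle$ is the average over the $k$ coordinates. Equation (2) becomes

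$$X_j'=X_j^q+b\langle X^q\rangle,\qquad X_j(0)=z_j+m_0,\qquad m_0=\sqrt{b/k}\,z_0. \tag{12}$$

Here $z_0,\dots,z_k$ now denote independent standard normal variables; this gives $U(0)$ the law $\mathcal N(0,A)$. If $X$ blows up, the blow-up time corresponds to $t=\infty$. Indeed, $W(t)$ is finite for finite $t$, and $ds/dt$ is bounded below while $W$ is bounded.

Define the shift $m$ by $m'=b\langle X^q\rangle$ and $m(0)=m_0$. Put $Z_j=X_j-m$, so that $Z_j'=X_j^q$ and $Z_j(0)=z_j$. Let

$$\bar m(\tau)=\max_{[0,\tau]}|m|,\qquad L=\sqrt{2\log k},\qquad H(a)=\frac{a^{1-q}}{q-1},\qquad \tau_*=H(L).$$

Thus $H(a)$ is the blow-up time of $y'=y^q$ started at $a>0$. Fix $\tau$ and write $\bar m=\bar m(\tau)$. Comparing $|Z_j|+\bar m$ and $Z_j-\bar m$ with this scalar equation on $[0,\tau]$ gives

$$H(|Z_j(\tau)|+\bar m)\ge H(|z_j|+\bar m)-\tau, \tag{13}$$

$$\tau<H(z_j-\bar m)\quad\text{if }z_j>\bar m. \tag{14}$$

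The following standard properties hold with probability tending to one, and we assume them.

- The two largest of $z_1,\dots,z_k$ are $(1+o(1))L$ and differ by at least $L^{-2}$. The same holds for $|z_1|,\dots,|z_k|$.
- At least $k/3$ of the $z_j$ are positive.
- The set $\mathcal T=\{j:|z_j|>0.9L\}$ has at most $k^{0.2}$ elements.

Let $\hat\tau$ be the first time at which $\tau=1.05\tau_*$, $|m|=L^{2/3}$ or $\|X\|_\infty=L^8$.

**Lemma C.1.** If $p$ is odd, or if $p$ is even and $b>L$, then $m'=(1+o(1))\,b\,\Psi(m)$ on $[0,\hat\tau]$. If $p$ is even and $b\le L$, then $\bar m(\hat\tau)\le k^{-1/3}$ with probability tending to one.

*Proof.* For $j\notin\mathcal T$, let $y_j'=y_j^q$ with $y_j(0)=z_j$. For $j\in\mathcal T$, let $y_j=0$. These processes are independent and identically distributed, and $|y_j|\le C|z_j|$ on $[0,1.05\tau_*]$. For $1\le n\le q$,

$$\langle y^n\rangle(\tau)=\langle y^n\rangle(0)+n\int_0^\tau\langle y^{n+q-1}\rangle=\mathbb EG^n+o(1),$$

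because $\tau_*\to0$. If $p$ is even, then $y_j$ is an odd function of $z_j$. For $n=q$, both averages in the middle then have mean zero and variance $O(1/k)$, so $\sup_\tau|\langle y^q\rangle|=O(k^{-1/2})$.

Fix $\tau\le\hat\tau$ and $j\notin\mathcal T$. We have $H(|z_j|+\bar m)\ge1.1\tau_*$ for large $k$, so (13) gives $|X_j|\le C(|z_j|+\bar m)$ on $[0,\tau]$. Put $D_j=C(|z_j|+\bar m)^{q-1}$ with $C$ large. Then $D_j\tau$ is bounded, and

$$|(Z_j-y_j)'|\le D_j\big(|Z_j-y_j|+\bar m\big).$$

Hence $|Z_j-y_j|\le C\tau_*D_j\bar m$, and $|X_j^q-(y_j+m)^q|\le C\tau_*D_j^2\bar m$.

The indices in $\mathcal T$ contribute at most $2k^{-0.8}L^{8q}$ to the average of these differences. Also $\tau_*(1+\bar m)^{q-1}\to0$. Expanding $\langle(y+m)^q\rangle$ by the binomial formula, we obtain

$$|\langle X^q\rangle-\Psi(m)|\le o(1)\,\bar m(1+\bar m)^{q-1}+\nu, \tag{15}$$

where $\nu=o(1)$ for odd $p$ and $\nu=O(k^{-1/2})$ for even $p$.

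For odd $p$, the shift is nondecreasing, so $\bar m\le|m|+|m_0|$ with $m_0=O(1)$. Since $\Psi(m)\ge c(1+|m|)^q$, the claim follows.

For even $p$ and $b>L$, we have $\nu=o(|m_0|)$. The polynomial $\Psi$ is odd, and $\Psi(a)\ge ca(1+a)^{q-1}$ for $a\ge0$. By (15), $|m|$ has positive derivative whenever $|m|=\bar m$. Hence $|m|=\bar m$ throughout, and the claim follows.

For even $p$ and $b\le L$, (15) gives $|m'|\le Cb(\bar m+\nu)$ while $\bar m\le1$. Since $b\hat\tau\le C$, we get $\bar m\le C(|m_0|+\nu)\le k^{-1/3}$. ∎

In the first two cases of the lemma, integration gives

$$\int_{m_0}^{m(\tau)}\frac{da}{\Psi(a)}=(1+o(1))\,b\tau\qquad(\tau\le\hat\tau). \tag{16}$$

The function $1/\Psi$ is integrable at infinity. For even $p$, we have $1/\Psi(a)=1/(q!!\,a)+O(1)$ on $(0,1]$. The threshold was defined so that

$$k\beta_f\tau_*=J\quad(p\text{ odd}),\qquad k\beta_f\tau_*=\frac{\log k}{2\,q!!}\quad(p\text{ even}). \tag{17}$$

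### C.2 Two Invariant Regions

**Lemma C.2.** Let $X$ solve the differential equation in (12), and let $\beta\le1/2$.

(i) Put $\theta_0=(2+4b)^{-1/(q-1)}$, and assume $4b/k<\theta_0$. If at some time $X_1>0$ and $\max_{j\ge2}|X_j|<\theta_0X_1$, then $X$ blows up within further time $2H(X_1)$, and $\limsup_t\|w-v_1\|\le26\sqrt k\beta$.

(ii) Assume $b\ge q2^q$. If at some time $0<X_{\max}\le2X_{\min}$, then $X$ blows up within further time $H(X_{\min})/b$, and $w\to\bar w$.

*Proof.* (i) Put $y=X/X_1$, $\theta=\max_{j\ge2}|y_j|$ and $a=b\langle y^q\rangle$. Then

$$X_1'=(1+a)X_1^q,\qquad y_j'=X_1^{q-1}\big(y_j^q-y_j+a(1-y_j)\big).$$

While $\theta\le\theta_0$, we have $|a|\le b/k+b\theta^q\le1/2$ and $(1+2b)\theta^q\le\theta/2$. So the upper right derivative of $\theta$ is at most $X_1^{q-1}(2b/k-\theta/2)$. Thus $\theta<\theta_0$ persists, and $X_1$ blows up within the stated time.

Since $(\log X_1)'\le\frac32X_1^{q-1}$, the integral of $X_1^{q-1}$ diverges. Hence $\limsup\theta\le4b/k\le8\beta$, and $\limsup\|V^T(W/U_1-v_1)\|\le9\sqrt k\beta$. Now $\lambda_{\min}(A)\ge1/2$ and $(I-P)W/U_1\to0$, so $\limsup\|W/U_1-v_1\|\le9\sqrt{2k}\,\beta$. Normalizing at most doubles this distance.

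(ii) All coordinates solve the same scalar equation, so their order is preserved. Put $\theta=X_{\max}/X_{\min}$. While $\theta\le2$,

$$(\log\theta)'\le X_{\min}^{q-1}\big(\theta^{q-1}-1-b(1-1/\theta)\big)\le-X_{\min}^{q-1}(\theta-1).$$

So $\theta\le2$ persists, and $bX_{\min}^q\le X_{\min}'\le(1+2^qb)X_{\min}^q$. This gives the bound on the blow-up time and shows that the integral of $X_{\min}^{q-1}$ diverges. Therefore $\theta\to1$ and $\|Pw\|\to1$. Since $V^T$ is injective on the span, $w\to\bar w$. ∎

### C.3 Proof of Theorem 3.1

**Direction in case (a).** Here $b\le(1-\eta+o(1))k\beta_f$. Put $\tau_1=(1+\min(\eta/2,0.04))\tau_*$. By Lemma C.1, (16) and (17), on $[0,\min(\hat\tau,\tau_1)]$ we have

$$\bar m\le C\quad(p\text{ odd}),\qquad \bar m\le k^{-\eta/7}\quad(p\text{ even}).$$

For even $p$ and $b>L$, this uses $|m_0|=k^{-1/2+o(1)}$.

Relabel so that $z_1$ is the largest of the $z_j$ for odd $p$, and the largest in absolute value for even $p$. In the even case we may change the sign of the whole solution to make $z_1>0$. Then $v_1=v_\star$; for even $p$ this uses $|m_0|=o(L^{-2})$.

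By (14), $\min(\hat\tau,\tau_1)\le(1+o(1))\tau_*$. It follows that $\hat\tau\le(1+o(1))\tau_*$ and $\|X(\hat\tau)\|_\infty=L^8$. We claim that $|X_j(\hat\tau)|\le CL^4$ for all $j\ge2$.

For even $p$, we combine (13), (14) and the gap of $L^{-2}$ to get

$$H(|X_j(\hat\tau)|)\ge H(|z_j|+\bar m)-H(z_1-\bar m)\ge cL^{-q-2}.$$

The claim follows because $(q+2)/(q-1)\le4$.

For odd $p$, the coordinates increase and keep their order, and all start above $-2L$. It suffices to bound the second largest, $X_2\ge L/2$. Put $\Delta=H(X_2)-H(X_1)$. Then

$$\Delta'=-m'\big(X_2^{-q}-X_1^{-q}\big)\ge-\frac{2q}L\,m'\Delta.$$

Since $m$ is nondecreasing and bounded, $H(X_2(\hat\tau))\ge\Delta(\hat\tau)\ge\Delta(0)/2\ge cL^{-q-2}$. The claim follows again.

Thus $X_1(\hat\tau)=L^8$ and $\max_{j\ge2}|X_j|/X_1\le CL^{-4}$ at time $\hat\tau$. As $b\le CL^{q+1}$, we have $\theta_0\ge cL^{-3}$, so Lemma C.2(i) applies. This proves the assertion on the direction. It also shows that blow-up occurs by time $(1+o(1))\tau_*$.

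**Direction in case (b).** Here $b\ge(1+\eta)k\beta_f$, so (16) applies. For even $p$ we may assume $m_0>0$.

If $\beta\to0$, then $\int_{m_0}^\infty da/\Psi=(1+o(1))J$. By (17), and since $\beta\ge1/k$, this is at most $(1+o(1))k\beta_f\tau_*$. If $\beta$ is bounded below, the integral is $O(1)=o(b\tau_*)$. In both cases (16) gives $\hat\tau\le(1-c)\tau_*$.

By (13), $|Z_j|+\bar m\le C_3L$ for all $j$ on $[0,\hat\tau]$, for some constant $C_3$. The stopping condition must therefore be $m(\hat\tau)=L^{2/3}$. We claim that

$$m'\ge c\,bL^{2q/3}\ge c'L^{q+1/3}\qquad\text{for all }\tau\ge\hat\tau. \tag{18}$$

The second inequality holds because $b\ge cL^{q-1}$ and $q\ge2$.

For odd $p$, each $Z_j$ is nondecreasing. So $X_j\ge m$ for at least $k/3$ indices, and $m'\ge bm^q/3$.

For even $p$, Lemma C.1 gives (18) at $\hat\tau$. Hence every $X_j'=X_j^q+m'$ is positive at that time. The equation

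$$X''=\big(I+\tfrac bk\mathbf 1\mathbf 1^T\big)\operatorname{diag}(qX^{q-1})\,X'$$

has nonnegative coefficients, so $X'$ stays positive. Then $m'=b\langle X^q\rangle$ is nondecreasing, which proves (18).

After $\hat\tau$, while $m\le6C_3L$ and $\|Z\|_\infty\le2C_3L$, (18) gives $|Z_j'|\le CL^{-1/3}m'$. So each $Z_j$ moves by $O(L^{2/3})$. It follows that $m$ reaches $6C_3L$ with all $X_j\in[4C_3L,8C_3L]$. This takes further time $O(L^{1-2q/3}/b)=o(1/b)$. Lemma C.2(ii) now gives $w\to\bar w$, with blow-up by time $\hat\tau+o(1/b)$. If $\beta\to0$, then $\hat\tau=(1+o(1))J/b$ by (16).

**Search times.** Suppose $k=o(d)$ and $\beta\to0$. Put $\tau_0=\tau_*$ in case (a), and $\tau_0=J/b$ in case (b). We have shown that blow-up occurs by time $(1+o(1))\tau_0$, and the search ends before blow-up.

Fix $\gamma\in(0,1)$. Then $(1-\gamma)\tau_0\le\hat\tau$: this follows from (13) in case (a), and from (16) in case (b). On $[0,(1-\gamma)\tau_0]$ the shift is bounded, by the first step of case (a) or by (16). Then (13) gives $|X_j|\le C_\gamma(|z_j|+1)$ for all $j$.

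On this interval we therefore have $\|PW\|^2\le\|X\|^2=O(k)=o(d)$. So the search has not ended, and $\|W\|^2=(1+o(1))d$. For the rest of the search, $\|W\|^2\le2d$ by (6). Since $dt=\|W\|^{p-2}ds$ and $s=(1+o(1))\tau$, letting $\gamma\to0$ gives

$$T=(1+o(1))\,d^{p/2-1}\tau_0.$$

This is the stated formula in both cases. ∎
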